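# The Cost of a Prescribed Trade-off in Multi-Objective Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based multi-objective meta learning differentiates through the lower-level solver once per objective at every step, and it does not control which trade-off it reaches. We study how many passes through the solver are needed to reach a prescribed trade-off among $m$ smooth nonconvex objectives. The target is an $\varepsilon$-Pareto-stationary point whose weighted average objective is within $\delta$ of its worst objective. Let $L$, $G$ and $\Delta$ bound the smoothness, the gradients and the initial gap, and let
$$Q=\frac{L\Delta}{\varepsilon^2}\Big(1+\Big(\frac{G\varepsilon}{L\delta}\Big)^{2/3}\Big).$$
For $\varepsilon^2/L\le\delta\le\Delta$, we give a deterministic algorithm that uses $O(Q\log m)$ exact passes. We prove that every deterministic algorithm needs $\Omega(Q)$ passes when $\varepsilon$ is small, $G\ge6\sqrt{L\Delta}$, and $m$ and the dimension are polynomially large. At $\delta=\varepsilon$, this improves the best rate known to us with polylogarithmic dependence on $m$ from $\varepsilon^{-5/2}$ to the single-objective rate $\varepsilon^{-2}$. At $\delta=\varepsilon^2/L$, it shows that the deterministic rate is $\varepsilon^{-8/3}$ up to a logarithm.

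## 1. Introduction

A meta learner is often judged by many criteria, such as its losses on different tasks or under different perturbations. Ye et al. [1] formulated this as a Multi-Objective Bi-Level optimization Problem (MOBLP). Their method, Multi-Objective Meta Learning (MOML), unrolls the lower-level solver, computes one hypergradient per objective, and combines the hypergradients by the Multiple Gradient Descent Algorithm (MGDA) [2].

This design leaves two questions. First, each step makes $m$ reverse passes through the same unrolled solver. Second, the method returns one solution, and Ye et al. leave the computation of other Pareto solutions to future work. The usual way to select a solution is to shift and rescale the objectives according to a preference and then minimize their maximum. Existing worst-case guarantees for that problem either keep the factor $m$ or lose the single-objective rate.

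We determine how much of this loss is unavoidable for deterministic methods when there are many objectives. The table gives pass counts for fixed $L,G,\Delta$, omitting logarithms.

| Method | General $\delta$ | $\delta=\varepsilon$ | $\delta=\varepsilon^2/L$ |
|---|---|---|---|
| Full Jacobian, prox-linear [3] | $m\varepsilon^{-2}$ | $m\varepsilon^{-2}$ | $m\varepsilon^{-2}$ |
| Accelerated smoothing [3–6] | $\varepsilon^{-2}\delta^{-1/2}$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ |
| **This paper, upper and lower bound** | $\varepsilon^{-2}+\varepsilon^{-4/3}\delta^{-2/3}$ | $\varepsilon^{-2}$ | $\varepsilon^{-8/3}$ |

Our contributions are as follows.

- We give an algorithm that learns the hypergradient Jacobian while it moves. Its main device is a scalarization that records the largest softmax weight each objective has had and keeps the sum of these peaks bounded.
- We prove a lower bound for deterministic algorithms with polynomially many objectives. For $G\ge6\sqrt{L\Delta}$ and small $\varepsilon$, it matches the algorithm up to $\log m$ throughout $\varepsilon^2/L\le\delta\le\Delta$.
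- We transfer the upper bound to the exact MOBLP with a smooth, strongly convex lower level.

## 2. Related Work

### 2.1 Meta Learning with Multiple Objectives

FORUM [7] avoids the repeated differentiation in MOML through a value-function reformulation. It has a slower rate and takes no preference. The weighted Chebyshev method of [8] takes a preference and computes all $m$ hypergradients at each step. MORBiT [9] treats a stochastic min-max bilevel problem. In single-level problems, [10, 11] remove the factor $m$ for Pareto stationarity alone, which places no condition on the trade-off.

### 2.2 Min-Max Optimization and Matrix Games

The rates $\varepsilon^{-5/2}$ and $\varepsilon^{-3}$ come from [3–6], which treat broader classes of problems under closely related stationarity measures. For a finite maximum, [12] obtains $O(\varepsilon^{-2})$ under strict complementarity, with instance-dependent constants. We make no such assumption.

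The closest work concerns linear objectives. Kornowski and Shamir [13] proved a deterministic lower bound with exponent $2/3$ for matrix games between a ball and a simplex. Karmarkar, O'Carroll and Sidford [14] matched it up to logarithms. Solving each prox-linear subproblem by their method is another natural route to the upper bound $\varepsilon^{-8/3}$, so we claim no novelty for that endpoint. The new results are the upper bound for general $\delta$, which shares work across different linearizations, and the nonconvex lower bound.

Several ingredients are borrowed. Repairing a matrix model after a failed test, and charging the repair to a Frobenius norm, is from [14, 15]. The repairs are of Broyden type [16]. Our steps are extragradient steps [17], damped in the spirit of [18] and restarted in the spirit of [19]. The lower bound uses the nonconvex chains of [20], the insertion of convex chains between their links as in [21], and a two-sided resisting oracle as in [13].

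## 3. The Framework

### 3.1 Notations and Terminologies

Norms are Euclidean unless marked, and $m\ge2$. For $\varphi:\mathbb R^n\to\mathbb R^m$, let $J(\alpha)$ be the matrix with rows $\nabla\varphi_i(\alpha)^T$, and put
$$H(\alpha)=\max_i\varphi_i(\alpha).$$

A preference consists of scales $r_i>0$ and reference values $b_i$. We absorb it by replacing $\varphi_i$ with $r_i(\varphi_i-b_i)$. Every minimizer of $H$ is weakly Pareto optimal. Conversely, every weakly Pareto optimal $\bar\alpha$ minimizes $H$ for the choice $b=\varphi(\bar\alpha)$.

**Definition 1.** A point $\alpha$ is *$(\varepsilon,\delta)$-stationary* if some probability vector $\gamma\in\mathbb R^m$ satisfies
$$\|J(\alpha)^T\gamma\|\le\varepsilon,\qquad H(\alpha)-\langle\gamma,\varphi(\alpha)\rangle\le\delta.$$

The first condition is the stopping criterion of MGDA. The second enforces the preference. For $\varepsilon=\delta=0$, the two together say that $0\in\partial H(\alpha)$.

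### 3.2 Formulation

Given upper-level objectives $F=(F_1,\dots,F_m)$ and a lower-level objective $f$, the MOBLP minimizes
$$\varphi^*(\alpha)=F(\omega^*(\alpha),\alpha),\qquad \omega^*(\alpha)=\arg\min_\omega f(\omega,\alpha).$$
Its unrolled version is
$$\varphi^K(\alpha)=F(\omega_K(\alpha),\alpha),\qquad \omega_{j+1}=\omega_j-\mu\nabla_\omega f(\omega_j,\alpha).$$

**Definition 2.** A *pass* takes $\alpha,d\in\mathbb R^n$ and $\lambda\in\mathbb R^m$, and returns $\varphi(\alpha)$, $J(\alpha)d$ and $J(\alpha)^T\lambda$ exactly.

For $\varphi=\varphi^K$, forward and reverse differentiation implement a pass with $O(K)$ lower-level gradients and Hessian-vector products, whatever $m$ is [22]. One MOML step uses $m$ passes. We count passes and do not count the arithmetic between them.

## 4. Optimization

### 4.1 Running Peaks

Suppose we descend a softmax of the objectives and maintain a model $B$ of $J$. The model needs to be accurate only on rows that carry weight. However, weight may keep moving to new rows, which makes earlier learning useless.

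To prevent this, we keep a vector $\nu>0$ of running peaks. For a level $h$, a temperature $\tau$ and $u\in\mathbb R^m$, define
$$p_i(u)=e^{(u_i-h)/(2\tau)},\qquad w_i(u)=\frac{p_i(u)^2}{\nu_i},\qquad U(u)=\tau\sum_i\big(w_i(u)+\nu_i\big).$$
For fixed $\nu$, the function $U$ is convex and $\nabla U=w$.

To *raise the peaks* at $u$ is to set $\nu_i\leftarrow\max\{\nu_i,p_i(u)\}$ for all $i$. This does not increase $U(u)$, and afterwards $w(u)\le\nu$. Hence, as long as $U$ decreases, all past weights lie below one vector of bounded mass. We learn the Jacobian in the norm defined by that vector.

### 4.2 Gradient-based Optimization Algorithm

Algorithm 1 works in the rescaled units of Appendix A, which also specifies $\tau\ge1$ and an integer $k\ge1$. Set
$$\eta=1/k,\qquad \Gamma=\tau k^{3/2},\qquad \chi=\tau k^2/36.$$
A *sweep* linearizes $\varphi$ at a center $\alpha$. It then moves a particle, with displacement $s$ and velocity $v$, in the potential $U$. If the particle gains speed, the potential has dropped. If it does not, its accumulated weights $\Lambda$ certify stationarity.

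**Algorithm 1.** Start from $\alpha=\alpha_0$. Throughout, $J=J(\alpha)$ and $E=J-B$.

1. **New epoch.** Set $h=2\tau\ln\sum_i e^{\varphi_i(\alpha)/(2\tau)}$, $\nu_i=1/m$ and $B=0$.

2. **New sweep.** Set $u=\varphi(\alpha)$ and raise the peaks. Set $U_0=U(u)$, $s=v=0$ and $\Lambda=0$.

3. **Test**, in this order.
   - (a) If $\sum_ip_i(u)\le\frac12$, set $\alpha\leftarrow\alpha+s$ and go to 1.
   - (b) If $U(u)\le U_0-\frac12$, set $\alpha\leftarrow\alpha+s$ and go to 2.
   - (c) If this sweep has made $k$ full moves, return $\alpha$ and $\gamma=\Lambda/\|\Lambda\|_1$.

4. **Bounce.** If $w_i(u+\eta Jv)>e\,\nu_i$ for some $i$, choose one such $i$. Add $1/(\tau k^2)$ to $\Lambda_i$, subtract $\nabla\varphi_i(\alpha)/(\tau k^2)$ from $v$, and go to 3.

5. **Predict.** With $w=w(u)$, compute
$$z=\arg\min_{\|z\|^2\le\eta}\ \tfrac12\|z\|^2+\eta\langle E^Tw,z\rangle+U(u+\eta Jv+\eta Bz).$$
Put $\tilde u=u+\eta Jv+\eta Bz$, $\tilde w=w(\tilde u)$ and $y=\tilde w-w$. The optimality condition gives $\sigma\in(0,1]$ such that
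$$z=-\sigma\eta(J^T\tilde w-E^Ty),\qquad \sigma=1\text{ unless }\|z\|^2=\eta.\tag{1}$$

6. **Repair.**
   - If $\sum_i\nu_i(Ez)_i^2>\chi\|z\|^2$, add $Ezz^T/\|z\|^2$ to $B$.
   - Otherwise, if $\|E^Ty\|^2>\chi\sum_iy_i^2/\nu_i$, add $(y/\nu)\,y^TE\big/\sum_i(y_i^2/\nu_i)$ to $B$, where $y/\nu$ is taken entrywise.

   In either case, project each row of $B$ onto the ball of radius $\Gamma$ and go to 3.

7. **Move.** Update simultaneously
$$s\leftarrow s+\sigma\eta(v+z),\qquad u\leftarrow u+\sigma\eta J(v+z),$$
$$\Lambda\leftarrow\Lambda+\sigma\eta\tilde w,\qquad v\leftarrow v-\sigma\eta J^T\tilde w.$$
Raise the peaks and go to 3. The move is *full* if $\sigma=1$ and *damped* otherwise.

The matrices $J$ and $E$ are never formed. Each bounce, repair or move needs at most two passes. The first returns $Jv$ and $J^Tw$. The second returns either $\nabla\varphi_i(\alpha)$, or $Jz$ and $J^Ty$. The minimization in step 5 is strongly convex and needs no further queries.

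### 4.3 Convergence Analysis

**Assumption 1.** Each $\nabla\varphi_i$ is $L$-Lipschitz on $\mathbb R^n$, and $H(\alpha_0)-\inf H\le\Delta$. Moreover, $\|\nabla\varphi_i(\alpha)\|\le G$ for all $i$ whenever $H(\alpha)\le H(\alpha_0)+\Delta$.

**Theorem 1.** *Suppose Assumption 1 holds and $\varepsilon^2\ln m/L\le\delta\le\Delta$. Algorithm 1 returns an $(\varepsilon,\delta)$-stationary point $\hat\alpha$, together with its weights $\gamma$, after*
$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\Big(\frac{G\varepsilon\ln m}{L\delta}\Big)^{2/3}\Big)\Big)$$
*passes. Moreover, $H(\hat\alpha)\le H(\alpha_0)+\delta$ and $\|\hat\alpha-\alpha_0\|=O(\Delta/\varepsilon)$. The implied constants are universal.*

Applying the theorem with $L\max\{1,\ln m\}$ in place of $L$ gives $O(Q\log m)$ passes on the whole range $\varepsilon^2/L\le\delta\le\Delta$, where $Q$ is defined in the abstract.

**Theorem 2.** *There are universal constants $c_0,C_0>0$ with the following property. Suppose*
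$$\varepsilon\le c_0\sqrt{L\Delta},\quad G\ge6\sqrt{L\Delta},\quad \varepsilon^2/L\le\delta\le\Delta,\quad m\ge C_0Q^2,\quad n\ge C_0Q.$$
*For every deterministic algorithm that makes at most $c_0Q$ passes, there is an instance satisfying Assumption 1 on which its output is more than $\varepsilon/L$ away from every $(\varepsilon,\delta)$-stationary point.*

In this regime, the two theorems locate a threshold at $\delta\approx G\varepsilon/L$. Once $\delta\ge G\varepsilon\ln m/L$, a prescribed trade-off costs the same order as a single objective. Below $G\varepsilon/L$, the cost grows as $\delta^{-2/3}$.

The smallest tolerance corresponds to the standard stationarity measure for weakly convex functions. Let $M(\alpha)=\min_{\alpha'}\{H(\alpha')+L\|\alpha'-\alpha\|^2\}$ be the Moreau envelope.

**Corollary 1.** *Under Assumption 1, with $\varepsilon\le\min\{G,\sqrt{L\Delta}\}$, a point with $\|\nabla M\|\le\varepsilon$ can be found in $O(L\Delta G^{2/3}\varepsilon^{-8/3}\log m)$ passes. Under the conditions of Theorem 2 with $\delta=\varepsilon^2/L$, deterministic algorithms need $\Omega(L\Delta G^{2/3}\varepsilon^{-8/3})$ passes.*

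We next pass from the unrolled problem to the exact one.

**Assumption 2.** The function $f(\cdot,\alpha)$ is $(\ell/\kappa)$-strongly convex. The map $\nabla_\omega f$, its derivative, each $F_i$ and each $\nabla F_i$ are $\ell$-Lipschitz in $(\omega,\alpha)$. Also, $\max_iF_i\ge0$, $\mu=1/\ell$, and $\omega_0$ is fixed.

**Theorem 3.** *Suppose Assumption 2 holds. Let $L=\ell(1+\kappa)^3$, $G=\ell(1+\kappa)$, $\Delta\ge\max_i\varphi_i^*(\alpha_0)$ and $\varepsilon^2\ln m/L\le\delta\le\Delta$. An $(\varepsilon,\delta)$-stationary point of $\varphi^*$ can be found with the number of passes in Theorem 1, made on $\varphi^K$ with $K=O(\log(2+1/\varepsilon))$. The constant in $K$ depends only on $\ell,\kappa,\Delta$ and $\|\omega_0-\omega^*(\alpha_0)\|$.*

All proofs are in Appendix B.

## 5. Use Cases

The following settings from [1] fall under Theorem 1 whenever their unrolled objectives satisfy Assumption 1.

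**Few-shot learning.** Here $\alpha$ is the initialization and $K$ is fixed. The objectives may be the clean loss and the losses under many fixed perturbations. Theorem 1 requires neither convexity nor a unique lower-level solution.

**Neural architecture search.** The size penalty is the absolute value of a smooth function. Replacing it by that function and its negative gives two smooth objectives and leaves $H$ unchanged.

**Multi-task learning.** There is one validation loss per task. With reference values $b=\varphi(\alpha_0)$, the algorithm returns a Pareto-stationary point, to accuracy $\varepsilon$, at which no task is more than $\delta$ worse than at the start.

## 6. Conclusions

For many smooth objectives, and in the regime of Theorem 2, we determined up to a logarithm how many passes a deterministic method needs to reach a prescribed trade-off. The result concerns queries. Algorithm 1 stores an $m\times n$ model, solves a convex subproblem exactly at each step, and has large constants. We have not tested it experimentally. Randomized lower bounds, noisy passes and the sharp dependence on small $m$ remain open.

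# Appendix

## A. Additional Definitions

Put $a=\varepsilon/89$ and $\rho=a/(216L)$. Algorithm 1 is run from $x=0$ on the map $x\mapsto\varphi(\alpha_0+\rho x)/(a\rho)$, with
$$\bar\Delta=\frac{\Delta}{a\rho},\qquad \bar\delta=\frac{\delta}{a\rho},\qquad \tau=\frac{\bar\delta}{2\ln m+1800},\qquad k=\Big\lceil\Big(\frac{G}{a\tau}\Big)^{2/3}\Big\rceil.$$
The hypothesis $\delta\ge\varepsilon^2\ln m/L$ gives $\bar\delta\ge216\cdot89^2\ln m$, so $\tau\ge1$.

In Appendix B.1, the symbols $\varphi$, $\alpha$ and $H$ refer to the rescaled problem. Its gradients are $\frac1{216}$-Lipschitz. They have norm at most $G/a\le\Gamma$ wherever $H\le H(\alpha_0)+\bar\Delta$. The goal is an $(89,\bar\delta)$-stationary point.

## B. Proofs of Theorems in Section 4

### B.1 Proof of Theorem 1

At every visit to step 3,
$$u=\varphi(\alpha)+Js,\qquad v=-J^T\Lambda,\qquad w(u)\le p(u)\le\nu,\qquad \nu_i\ge1/m,$$
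and the rows of $B$ have norm at most $\Gamma$. Raising the peaks increases neither $w(u)$ nor $U(u)$, because $p^2/\nu+\nu$ decreases in $\nu$ on $(0,p]$.

If in addition $U(u)\le3\tau$, then
$$\sum_i\nu_i\le3,\qquad \sum_iw_i\le\sum_ip_i\le\tfrac32,\qquad \sum_iw_i\ge\tfrac13\Big(\sum_ip_i\Big)^2.\tag{2}$$
These follow from $w_i+\nu_i\ge2p_i$ and the Cauchy–Schwarz inequality.

**Lemma 1.** *Consider a sweep in which the rows of $J$ have norm at most $\Gamma$. The energy $\mathcal E=U(u)+\frac12\|v\|^2$ decreases by at least $1/(2k)$ in a bounce and by at least $\|z\|^2/4$ in a move.*

*Proof.* In a bounce, $w_i(u)\le\nu_i$ and $w_i(u+\eta Jv)>e\nu_i$ imply $(Jv)_i>\tau k$. Hence $\frac12\|v\|^2$ changes by at most
$$-\frac{\tau k}{\tau k^2}+\frac{\Gamma^2}{2\tau^2k^4}=-\frac1{2k},$$
and $U(u)$ does not change.

For a move, keep $\nu$ fixed, since raising the peaks afterwards can only lower $U$. Write $\tilde v=v+z$ and $u'=u+\eta J\tilde v$, so that $u'=\tilde u+\eta Ez$. Since $\eta\Gamma\|z\|\le\tau$ and no bounce occurred,
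$$\tilde w\le e^2\nu,\qquad \|u'-\tilde u\|_\infty\le2\tau.\tag{3}$$

By (1), the new velocity is $v^+=\tilde v-\sigma\eta E^Ty$. Therefore
$$\begin{aligned}\tfrac12\|v^+\|^2-\tfrac12\|v\|^2&=\langle\tilde v,v^+-v\rangle+\tfrac12\|v^+-\tilde v\|^2-\tfrac12\|z\|^2\\&=-\sigma\eta\langle\tilde w,J\tilde v\rangle+\tfrac12\sigma^2\eta^2\|E^Ty\|^2-\tfrac12\|z\|^2.\end{aligned}\tag{4}$$

Let $\mathcal D(b)=U(b)-U(\tilde u)-\langle\tilde w,b-\tilde u\rangle$. The new values are $u^+=(1-\sigma)u+\sigma u'$, so convexity gives
$$U(u^+)-U(u)\le\sigma\big(U(u')-U(u)\big)=\sigma\big(\eta\langle\tilde w,J\tilde v\rangle+\mathcal D(u')-\mathcal D(u)\big).\tag{5}$$

For $|t|\le2$ we have $e^t-1-t\le1.1t^2$. By (3), and because the first repair was not triggered,
$$\mathcal D(u')\le\frac{9\eta^2}{\tau}\sum_i\nu_i(Ez)_i^2\le\frac{9\eta^2\chi}{\tau}\|z\|^2=\tfrac14\|z\|^2.$$
Since $(t\ln t)''=1/t$,
$$\mathcal D(u)=\tau\sum_i\Big(\tilde w_i\ln\frac{\tilde w_i}{w_i}-\tilde w_i+w_i\Big)\ge\tau\sum_i\frac{y_i^2}{2\max\{w_i,\tilde w_i\}}\ge\frac\tau{15}\sum_i\frac{y_i^2}{\nu_i}.$$
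The second repair was not triggered either, so
$$\tfrac12\sigma^2\eta^2\|E^Ty\|^2\le\frac{\sigma\tau}{72}\sum_i\frac{y_i^2}{\nu_i}\le\sigma\mathcal D(u).$$
Adding (4) and (5) proves the claim. ∎

**Lemma 2.** *In such a sweep, $U(u)\le U_0$ at every visit to step 3, and $\|v\|<1$ whenever test (b) fails. There are at most $3k$ bounces and moves in total, and $\|s\|\le6$.*

*Proof.* The first two statements follow from $\mathcal E\le U_0$. Every bounce or damped move lowers $\mathcal E$ by at least $1/(4k)$, so the sweep ends after at most $2k$ of them. There are at most $k$ full moves. Each move changes $s$ by at most $\eta(\|v\|+\|z\|)\le2/k$. ∎

**Lemma 3.** *Every sweep starts with $U_0\le3\tau$, at a center satisfying $H(\alpha)\le h+\tau\le H(\alpha_0)+\bar\delta$. In particular, Lemmas 1 and 2 always apply. Each epoch has at most $13\tau$ sweeps, and there are at most $2\bar\Delta/\tau$ epochs.*

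*Proof.* We show by induction over sweeps that $U_0\le3\tau$ and $h\le H(\alpha_0)+2\tau\ln m$. These bounds and (2) give $H(\alpha)\le h+2\tau\ln\frac32\le h+\tau$, and hence the gradient bound at the center.

The bound on $h$ holds in the first epoch. At the start of any epoch, $\sum_ip_i=1$ and $w_i+\nu_i\le2p_i+1/m$, so $U_0\le3\tau$.

When a sweep ends, smoothness and $\|s\|\le6$ give $\|\varphi(\alpha+s)-u\|_\infty\le\frac1{12}$.

If it ends by test (b), replacing $u$ by $\varphi(\alpha+s)$ increases $U$ by at most
$$\tau\big(e^{1/(12\tau)}-1\big)\sum_iw_i\le\tfrac16\cdot\tfrac32=\tfrac14.$$
The next sweep therefore starts with $U_0$ smaller by at least $\frac14$. Since $U>0$, an epoch has at most $12\tau+1\le13\tau$ sweeps.

If it ends by test (a), the next level is at most $h-2\tau\ln2+\frac1{12}\le h-\tau$. This completes the induction.

Every level is at least $\inf H$. So the number of epochs is at most $1+(\bar\Delta+2\tau\ln m)/\tau\le2\bar\Delta/\tau$, where we used $\bar\delta\le\bar\Delta$. ∎

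**Lemma 4.** *An epoch has at most $612\tau k$ repairs.*

*Proof.* Let $\hat E=\operatorname{diag}(\sqrt\nu)E$ and $\Phi=\|\hat E\|_F^2=\sum_i\nu_i\|E_i\|^2$, where $E_i$ is row $i$ of $E$.

The first repair replaces $\hat E$ by $\hat E(I-zz^T/\|z\|^2)$. This lowers $\Phi$ by $\|\hat Ez\|^2/\|z\|^2>\chi$. With $\hat y=y/\sqrt\nu$, the second repair replaces $\hat E$ by $(I-\hat y\hat y^T/\|\hat y\|^2)\hat E$. This lowers $\Phi$ by $\|E^Ty\|^2/\|\hat y\|^2>\chi$. Projecting the rows of $B$ cannot increase $\Phi$, because the rows of $J$ lie in the same ball.

Within an epoch, $\nu$ only increases and $\sum_i\nu_i\le3$. Outside repairs, $\|E_i\|\le2\Gamma$. Thus the initial value of $\Phi$ and all its increases from raising peaks sum to at most $12\Gamma^2$.

A change of center moves each row of $J$ by at most $1/36$, so it increases $\Phi$ by at most $3\cdot4\Gamma/36=\Gamma/3$. These increases sum to at most $13\tau\Gamma/3\le5\Gamma^2$. The number of repairs is therefore at most $17\Gamma^2/\chi=612\tau k$. ∎

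**Lemma 5.** *The returned pair certifies $(89,\bar\delta)$-stationarity.*

*Proof.* Tests (a) and (b) fail throughout the last sweep. By (2), $\sum_iw_i(u)\ge\frac1{12}$ at every visit to step 3. A full move ends at $u'$, and raising the peaks only lowers $w$. So (3) gives $\|\tilde w\|_1\ge1/(12e^2)\ge1/89$ for each full move. There are $k$ of them, hence
$$\|\Lambda\|_1\ge1/89,\qquad \|J^T\gamma\|=\|v\|/\|\Lambda\|_1\le89.$$

Number the bounces and moves of this sweep $j=0,\dots,N-1$, where $N\le3k$. Let $s_j,v_j$ be the state before event $j$, and let $\Lambda^j$ be the increment of $\Lambda$. Define the trial displacement $s'_j=s_j+\eta v_j$ for a bounce and $s'_j=s_j+\eta(v_j+z)$ for a move. Put $u'_j=\varphi(\alpha)+Js'_j$. For every $b\in\mathbb R^m$,
$$b_i-h=\tau\ln\big(w_i(b)\nu_i\big)\ge\tau\ln\big(w_i(b)/m\big).$$

In a bounce on objective $i$, we have $w_i(u'_j)>1/m$. Thus
$$\langle\Lambda^j,u'_j-h\mathbf1\rangle\ge-2\tau\ln m\,\|\Lambda^j\|_1.$$

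In a move, let $W=\|\tilde w\|_1$. Jensen's inequality gives $\sum_i\tilde w_i\ln\tilde w_i\ge W\ln(W/m)\ge-1/e-W\ln m$. With (3), this yields
$$\langle\tilde w,u'_j-h\mathbf1\rangle\ge-\tau(2+2\ln m)W-\tau/e.$$
The factors $\sigma\eta$ sum to at most 3, so
$$\sum_j\langle\Lambda^j,u'_j-h\mathbf1\rangle\ge-\tau(2+2\ln m)\|\Lambda\|_1-2\tau.\tag{6}$$

It remains to move this estimate from the trial points to the center. The point $s_j$ lies on the segment from $s_{j-1}$ to $s'_{j-1}$. Hence $\|s'_j-s'_{j-1}\|\le4\eta$ and $\|s'_{N-1}\|\le6$. We also have $J^T\Lambda^j=v_j-v_{j+1}$, $v_0=0$, and $\|v_j\|<1$ for all $j\le N$. Summation by parts gives
$$\sum_j\langle\Lambda^j,Js'_j\rangle=\sum_{j=1}^{N-1}\langle v_j,s'_j-s'_{j-1}\rangle-\langle v_N,s'_{N-1}\rangle\le18.$$
Subtract this from (6), divide by $\|\Lambda\|_1$, and use $\tau\ge1$:
$$\langle\gamma,\varphi(\alpha)\rangle\ge h-\tau(2\ln m+2+20\cdot89).$$
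Since $H(\alpha)\le h+\tau$, we conclude that $H(\alpha)-\langle\gamma,\varphi(\alpha)\rangle\le\bar\delta$. ∎

**Conclusion of the proof.** By Lemmas 2–4, each epoch uses $O(\tau k)$ passes, and the algorithm stops after $O(\bar\Delta k)$ passes. This is the stated bound, because $\bar\Delta=O(L\Delta/\varepsilon^2)$ and $G/(a\tau)=O(G\varepsilon\ln m/(L\delta))$. Lemma 5 gives stationarity, and Lemma 3 gives the bound on $H(\hat\alpha)$. There are at most $26\bar\Delta$ sweeps, each of which moves the center by at most $6\rho$ in the original units. Hence $\|\hat\alpha-\alpha_0\|=O(\Delta/\varepsilon)$. ∎

### B.2 Proof of Theorem 2

The instance is a nonconvex chain with $T$ links. Each link contains a hidden linear chain of length $c\ge0$. The weights $\gamma$ have total mass one, so they cannot enforce many linear chains at once. We therefore arrange that at most one link is active at any stationary point.

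**The common part.** Link $t$ has variables $x^t=(x^t_0,\dots,x^t_c)$ and $\xi_t$. Write
$$X=(x^1,\xi_1,\dots,x^T,\xi_T)\in\mathbb R^{n_0},\qquad n_0=T(c+2),$$
and fix the constants $\xi_0=6$ and $\xi_{T+1}=0$.

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $R\ge0$ be smooth and nondecreasing, with $R'$ compactly supported and $R'=1$ on $[-2,5]$. Put $C_1=7+10\sup S'\sup R$, and define
$$\begin{aligned}\Psi(X)={}&\sum_{t=1}^TS(\xi_{t-1}-1)\,S(3-\xi_t)\,\big[8R(x^t_0)+2S(x^t_c)R(\xi_t)\big]\\&+C_1\sum_{t=1}^T\big[S(\xi_t)+S(\xi_{t+1})\big]R(\xi_t),\end{aligned}$$
$$\psi(X)=\tfrac12\|X\|^2-\Psi(X).$$

Each summand is bounded, has bounded first and second derivatives, and involves at most four variables. Each variable occurs in boundedly many summands. So there is a universal $\ell_0\ge1$ such that
$$0\le\Psi\le\ell_0T,\qquad \|\nabla\Psi\|\le\ell_0\sqrt T,\qquad \|\nabla_{x^t}\Psi\|\le\ell_0,$$
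and $\nabla\psi$ is $\ell_0$-Lipschitz.

Since $S$ and $S'$ vanish on $(-\infty,0]$, the function $\psi$ is a *zero-chain*: if $X$ is supported on its first $q-1$ coordinates, then $\nabla\psi(X)$ is supported on the first $q$.

**The linear part.** For $c\ge1$, define $D:\mathbb R^{c+1}\to\mathbb R^c$ by
$$(Dx)_l=\theta_{l-1}x_{l-1}-\theta_lx_l,\qquad l=1,\dots,c,$$
where $\theta_0=\theta_c=c^{-1/2}$ and all other $\theta_l$ equal 1. Then $\|D\|\le2$. The kernel of $D$ is spanned by $\zeta=(1,c^{-1/2},\dots,c^{-1/2},1)$, and $\|\zeta\|^2<3$.

Telescoping gives $|x_l-c^{-1/2}x_0|\le\sqrt c\,\|Dx\|$ for $0<l<c$, and $|x_c-x_0|\le c\|Dx\|$. Hence
$$\operatorname{dist}(x,\mathbb R\zeta)\le\|x-x_0\zeta\|\le\sqrt2\,c\,\|Dx\|.\tag{7}$$

Call a matrix $V\in[-1,1]^{4n_0\times c}$ *admissible* if its columns are orthogonal and have squared norm at least $2n_0$. Such a matrix satisfies $\|Vb\|_\infty\ge\|b\|/\sqrt2$ for all $b$.

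Given a tolerance $\delta_1>0$, put $\delta_2=\delta_1+(1+\ell_0)^2/4$. For admissible $V^1,\dots,V^T$, define
$$AX=2c\,\delta_2\,(V^1Dx^1,\dots,V^TDx^T).$$
Every row of $A$ has norm at most $4c^{3/2}\delta_2$. By (7),
$$\|AX\|_\infty\ge\delta_2\operatorname{dist}(x^t,\mathbb R\zeta)\quad\text{for every }t.\tag{8}$$
For $c=0$, take $A=0$ and $\zeta=1$, so that (8) still holds.

The objectives $\bar\varphi$ are the $8Tn_0$ functions $\psi(X)\pm(AX)_i$, padded with copies of $\psi$ to make $m$ in total. Their maximum is $\psi(X)+\|AX\|_\infty$. For $\lambda\in\mathbb R^m$, let $\lambda^\circ$ be its entries on the plus objectives minus its entries on the minus objectives.

**Lemma 6.** *Every $(1,\delta_1)$-stationary point of $\bar\varphi$ has $\xi_T>5$.*

*Proof.* Stationarity gives $\gamma$ such that $g=\nabla\psi(X)+A^T\gamma^\circ$ satisfies
$$\|g\|\le1,\qquad \langle\gamma^\circ,AX\rangle\ge\|AX\|_\infty-\delta_1.$$

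*Step 1: only one link is active.* The matrix $A$ does not involve $\xi$, so $\xi_t-\partial_{\xi_t}\Psi\ge-1$. The only negative term in $\partial_{\xi_t}\Psi$ comes from differentiating $S(3-\xi_t)$. It vanishes unless $2<\xi_t<3$, and its size is at most $C_1-7$. It follows that $\xi_t\ge-1$.

If $\xi_t\le5$ and $\max\{\xi_t,\xi_{t+1}\}\ge1$, then $\partial_{\xi_t}\Psi\ge7$, which contradicts $\xi_t-\partial_{\xi_t}\Psi\ge-1$. Thus
$$\max\{\xi_t,\xi_{t+1}\}\ge1\quad\Longrightarrow\quad\xi_t>5.$$

Suppose now that $\xi_T\le5$. Then there is $j\le T$ with $\xi_t>5$ for $t<j$ and $\xi_t<1$ for $t\ge j$. The factor $S(\xi_{t-1}-1)S(3-\xi_t)$ equals 1 for $t=j$ and 0 otherwise. In particular, $\nabla_{x^t}\Psi=0$ for $t\ne j$.

*Step 2: the active link is near the kernel.* Write $x^t=\beta_t\zeta+d^t$ with $d^t\perp\zeta$, and let $d=(d^1,0,\dots,d^T,0)$. Since $Ad=AX$,
$$\|d\|\ge\langle g,d\rangle\ge\|d\|^2-\ell_0\|d\|+\|AX\|_\infty-\delta_1.$$
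Therefore $\|AX\|_\infty\le\delta_2$, and (8) gives $\|d^j\|\le1$. Both $x_0^j$ and $x_c^j$ lie within 1 of $\beta_j$.

*Step 3: the active link is not stationary.* Since $\xi_j\in[-1,1)$,
$$2S(x_c^j)\le\partial_{\xi_j}\Psi\le\xi_j+1<2.$$
So $x_c^j<1$ and $\beta_j<2$. Pairing the $x^j$ block of $g$ with $\zeta$ eliminates $A$ and gives
$$\beta_j\|\zeta\|^2\ge8R'(x_0^j)-\|\zeta\|.$$
Hence $\beta_j\ge-1$, so $x_0^j\in[-2,3]$ and $R'(x_0^j)=1$. Then $6>\beta_j\|\zeta\|^2\ge8-\sqrt3$, a contradiction. ∎

**Scaling.** Let $\vartheta=\ell_0\varepsilon^2/L$, and choose
$$\delta_1=\frac\delta\vartheta,\qquad T=\Big\lfloor\frac{\Delta}{\ell_0\vartheta}\Big\rfloor,\qquad c=\Big\lfloor\Big(\frac{G}{8\varepsilon\delta_2}\Big)^{2/3}\Big\rfloor.$$
For $c_0$ small, $T\ge1$. Since $\delta\ge\varepsilon^2/L$, we have $\delta_2=\Theta(L\delta/\varepsilon^2)$, and therefore $n_0=\Theta(Q)$. For $C_0$ large, $m\ge8Tn_0$ and $n\ge3n_0$.

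Take $\alpha_0=0$. For $Z\in\mathbb R^{n\times n_0}$ with orthonormal columns, put
$$\varphi(\alpha)=\vartheta\,\bar\varphi(X),\qquad X=\varepsilon Z^T\alpha/\vartheta.$$
These objectives are $L$-smooth, and their initial gap is at most $\vartheta\ell_0T\le\Delta$. Where $H\le H(0)+\Delta$, we have $\frac12\|X\|^2\le2\Delta/\vartheta$. On that set,
$$\|\nabla\varphi_i\|\le\varepsilon\big(\|X\|+\ell_0\sqrt T+4c^{3/2}\delta_2\big)\le3\sqrt{L\Delta}+G/2\le G.$$
So Assumption 1 holds.

A point $\alpha$ is $(\varepsilon,\delta)$-stationary exactly when $X$ is $(1,\delta_1)$-stationary. By Lemma 6, any point orthogonal to the last column of $Z$ is at distance at least $5\vartheta/\varepsilon>\varepsilon/L$ from every $(\varepsilon,\delta)$-stationary point.

**The resisting oracle.** For $c_0$ small, the algorithm makes fewer than $n_0$ passes. Pad its queries $(\alpha_q,d_q,\lambda_q)$ to $n_0$ queries by repeating its output. Attach column $l$ of $V^t$ to the coordinate $x^t_{l-1}$. After receiving query $q$, make two choices.

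1. Choose column $q$ of $Z$ to be a unit vector orthogonal to the earlier columns and to $\alpha_1,d_1,\dots,\alpha_q,d_q$. This is possible because $n\ge3n_0$.
2. If a column of some $V^t$ is attached to coordinate $q$, require it to be orthogonal to the earlier columns of $V^t$ and to block $t$ of $\lambda_1^\circ,\dots,\lambda_q^\circ$. These are at most $2n_0$ linear equations. Choose a vertex of the intersection of their solution space with $[-1,1]^{4n_0}$. A vertex has at least $2n_0$ entries equal to $\pm1$, so $V^t$ ends up admissible.

Whatever the later choices are, $Z^T\alpha_q$ and $Z^Td_q$ are supported on the first $q-1$ coordinates. Their images under $A$ involve only columns attached to those coordinates. The same columns are the only ones that contribute to $A^T\lambda_q^\circ$, so this vector is supported on the first $q$ coordinates. By the zero-chain property, so is $\nabla\psi$.

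The answer to query $q$ is therefore determined by the choices already made, and all answers agree with the final instance. The last column of $Z$ is orthogonal to the output, which proves the theorem. ∎

*Remark.* The instance is a MOBLP with $f(\omega,\alpha)=\frac12\|\omega-\varphi(\alpha)\|^2$ and $F_i=\omega_i$. A constant number of passes simulates $f$, $\nabla f$, and products with $\nabla^2_{\omega\omega}f$, $\nabla^2_{\omega\alpha}f$ or its transpose. So the bound also holds for algorithms that know $F$ and query the lower level in these ways. It is a bound for the class in Assumption 1, and we do not claim it for the class in Assumption 2.

### B.3 Proof of Corollary 1

Let $\alpha'$ attain the minimum in $M(\alpha)$, and put $r=\|\alpha'-\alpha\|$. Then $\nabla M(\alpha)=2L(\alpha-\alpha')\in\partial H(\alpha')$.

The function $H+L\|\cdot-\alpha\|^2$ is $L$-strongly convex, so $H(\alpha)\ge H(\alpha')+\frac32Lr^2$. If $\alpha$ is $(\varepsilon,\varepsilon^2/L)$-stationary, then also
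$$H(\alpha')\ge\langle\gamma,\varphi(\alpha')\rangle\ge H(\alpha)-\varepsilon^2/L-\varepsilon r-\tfrac12Lr^2.$$
Together these give $Lr^2\le\varepsilon^2/L+\varepsilon r$. Thus $r\le2\varepsilon/L$ and $\|\nabla M(\alpha)\|\le4\varepsilon$. The bound $O(Q\log m)$, applied with $\varepsilon/4$, proves the first claim.

Conversely, if $\|\nabla M(\alpha)\|\le\varepsilon$, then $\alpha'$ is $(\varepsilon,0)$-stationary and $r\le\varepsilon/(2L)$. Theorem 2 proves the second claim. ∎

### B.4 Proof of Theorem 3

The estimates are standard (see [23]). We include them to show that they are uniform in $K$ and $m$. Put $q=1-1/\kappa$, and let $P_j$ be the Jacobian of $\omega_j$. Then $P_0=0$ and
$$P_{j+1}=\big(I-\mu\nabla^2_{\omega\omega}f\big)P_j-\mu\nabla^2_{\omega\alpha}f,$$
with derivatives evaluated at $(\omega_j,\alpha)$.

Hence $\|P_{j+1}\|\le q\|P_j\|+1$, so $\|P_j\|\le\kappa$. Similarly, $\operatorname{Lip}(P_{j+1})\le q\operatorname{Lip}(P_j)+(1+\kappa)^2$, so $\operatorname{Lip}(P_j)\le\kappa(1+\kappa)^2$. By the chain rule, every $\varphi_i^K$ is $G$-Lipschitz and $L$-smooth with the stated constants.

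The Jacobian $P^*$ of $\omega^*$ is the fixed point of the same recursion evaluated at $\omega^*$, and $\|P^*\|\le\kappa$. With $b(\alpha)=\|\omega_0-\omega^*(\alpha)\|$,
$$\|\omega_j-\omega^*\|\le q^jb,\qquad \|P_{j+1}-P^*\|\le q\|P_j-P^*\|+(1+\kappa)q^jb.$$
It follows that $\|P_K-P^*\|\le\kappa q^K+K(1+\kappa)q^{K-1}b$.

Run Algorithm 1 on $\varphi^K$ with parameters $\varepsilon/2$, $\delta/2$ and $2\Delta$. Theorem 1 confines the output to a ball of radius $O(\Delta/\varepsilon)$ about $\alpha_0$, and this radius does not depend on $K$. On that ball, $b(\alpha)\le b(\alpha_0)+O(\kappa\Delta/\varepsilon)$. Since $\delta\ge\varepsilon^2\ln2/L$, some $K=O(\log(2+1/\varepsilon))$ ensures
$$|\varphi_i^K-\varphi_i^*|\le\delta/4,\qquad \|\nabla\varphi_i^K-\nabla\varphi_i^*\|\le\varepsilon/2$$
on the ball, for all $i$.

For this $K$, we have $\max_i\varphi_i^K\ge0$ everywhere and $\max_i\varphi_i^K(\alpha_0)\le2\Delta$, so the hypotheses of Theorem 1 hold. The weights it returns certify that $\hat\alpha$ is $(\varepsilon,\delta)$-stationary for $\varphi^*$. ∎
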